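\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.4in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the optimal $(\epsilon,\delta)$-approximation bound
for a mean with bounded relative variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate counting often comes down to estimating the mean $\mu$ of a random
variable whose standard deviation is at most a known multiple $c$ of $\mu$.
Huber showed that $(2+o(1))c^2\epsilon^{-2}\ln(4/\delta)$ samples give relative
error $\epsilon$ with probability $1-\delta$. His estimator has two stages, the
first of which is a median of means. We prove his theorem, with a smaller
explicit sample count, by a one-stage estimator. The proof consists of two
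applications of Markov's inequality and the fact that a product of positive
affine functions is log-concave. Unlike the known one-stage argument, it does
not require the samples to be nonnegative.
\end{abstract}

\section{Introduction}

Consider independent copies $X_1,X_2,\ldots$ of a real random variable $X$ whose
mean $\mu>0$ and variance $\sigma^2$ are unknown. All that is given is a number
$c \geq 0$ with $\sigma^2 \leq c^2\mu^2$. For $\epsilon,\delta \in (0,1)$, an
estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-randomized approximation} if
\[
\prob(|\hat\mu-\mu|>\epsilon\mu) \leq \delta .
\]
This definition forces $\mu$ to be positive, but $X$ itself may take either
sign. The cost of an estimate is the number of samples it uses.

The classical solution is the median of means~\cite{ny,jvv}, whose cost is
$O(c^2\epsilon^{-2}\ln(1/\delta))$ with a suboptimal constant.
Catoni~\cite{catoni} obtained the Gaussian constant $2$ with an $M$-estimator
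that has to be tuned to the scale of the data. Here that scale is $c\mu$, which
is unknown. Lee and Valiant~\cite{lv} later reached the same constant with no
knowledge of the variance, by a considerably longer argument and with an
asymptotic error term.

Huber~\cite{huber17} supplied the missing scale by a pilot run of the median of
means, and then corrected the pilot estimate using fresh samples and Catoni's
influence function. His proof bounds a beta tail for the first stage, and
carries the pilot's error through two Chernoff bounds for the second. The result
is the following.

\begin{theorem}[Huber]
\label{THM:huber}
There is an $(\epsilon,\delta)$-randomized approximation that uses
\[
N = \left\lceil \frac{2c^2\epsilon^{-2}\ln(4/\delta)}{1-\epsilon}\right\rceil
  + \left\lceil 8\epsilon^{-1}(1+c^2)\right\rceil (2r+1)
\]
samples, where
$r = \max\left\{0,\left\lceil \ln\left(\frac{7}{48\sqrt{\pi}\delta}\right)
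/\ln\left(\frac{16}{7}\right)\right\rceil\right\}$.
\end{theorem}

The maximum with $0$ does not appear in~\cite{huber17}, and it has no effect for
$\delta<1/(3\sqrt{\pi})$. For larger $\delta$ some such convention is needed,
since otherwise $N$ is negative when $c$ is small.

The closest earlier argument is also due to Huber~\cite{huber19}. For
\emph{nonnegative} $X$, he drops the pilot and solves
$\sum_i \psi(\lambda(X_i/m-1))=0$ for $m$, where $\psi$ is a nondecreasing
function squeezed between Catoni's two logarithmic envelopes. (He attributes a
first form of this estimator to the journal version of~\cite{huber17}, which we
know only through that account.) The sum decreases in $m$, so its signs at two
points locate every root. A negative sample contributes a term that moves in the
opposite direction, so this argument does not give Theorem~\ref{THM:huber}.

The proof here replaces monotonicity by log-concavity, which holds whatever the
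signs of the samples. This has three benefits.
\begin{itemize}
\item There is no pilot estimate, so there is no median to analyze, no sample
      splitting, and no first-stage error to track.
\item There is no influence function and no envelope inequality to verify. The
      estimate is read off a product of quadratics.
\item The only probabilistic tool is Markov's inequality.
\end{itemize}
What it yields is somewhat more than Theorem~\ref{THM:huber}.

\begin{theorem}
\label{THM:main}
There is an $(\epsilon,\delta)$-randomized approximation that uses
\[
n = \left\lceil \left(\frac{2c^2}{\epsilon^2}+\frac{2(1+c^2)}{\epsilon}\right)
    \ln\frac{2}{\delta}\right\rceil
\]
samples. Moreover, $n \leq N$.
\end{theorem}

The quadratic $1+u+u^2/2$ and its use with Markov's inequality are
Catoni's~\cite{catoni}. The scale-free argument $\lambda(X_i/m-1)$ and the idea
of balancing the two tails come from~\cite{huber19}, whose count for nonnegative
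$X$ is smaller than ours when $\epsilon$ is small. Products of affine functions
are familiar from testing by betting, and Ming et al.~\cite{ming} prove a Markov
inequality that is uniform over such a family; that result is not needed here.
The new step is the comparison with chords in Lemma~\ref{LEM:chord}. Like the
estimators of~\cite{catoni,huber19}, and unlike the two-stage estimator, ours
requires finding a root.

Section~\ref{SEC:algorithm} gives the algorithm and proves both theorems.
Section~\ref{SEC:extensions}, on which the proof does not depend, deals with
approximate rootfinding and with a mean of unknown sign.

\section{The Algorithm}
\label{SEC:algorithm}

Let $q(u)=1+u+u^2/2$. This function is positive, and for every real $u$ and
every random variable $U$ of finite variance,
\begin{equation}
\label{EQN:q}
q(u)q(-u)=1+u^4/4 \geq 1, \qquad \mean[q(U)] = q(\mean[U])+\var(U)/2 .
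\end{equation}
Put $v=c^2+\epsilon(1+c^2)$ and $\lambda=\epsilon/v$, so that
$n=\lceil 2v\epsilon^{-2}\ln(2/\delta)\rceil$. The positive constants
\begin{align*}
A &= q(-\lambda\epsilon)+\tfrac12\lambda^2(1+\epsilon)^2c^2, \\
B &= q(-\lambda\epsilon)+\tfrac12\lambda^2
     \left[(1-\epsilon)^2c^2+2\epsilon(1-\epsilon)(1+c^2)\right]
\end{align*}
will bound two expectations, and the threshold $T=(B/A)^{n/2}$ will balance the
resulting tail bounds. The algorithm has two steps.
\begin{enumerate}
\item Draw $X_1,\ldots,X_n$ and form the polynomial
      \[
      G(y)=\prod_{i=1}^n q(\lambda(yX_i-1)).
      \]
\item Let $\hat y$ be the least positive solution of $G(y)=T$, and output
      $\hat\mu=(1-\epsilon^2)/\hat y$. If there is no such $\hat y$, output $0$.
\end{enumerate}

Since $\ln q(u)\approx u$ for small $u$, one expects $G$ to cross the threshold
near $y=1/\mu$. Dividing every sample by $\mu$ divides the output by $\mu$, so
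\emph{in the analysis we assume $\mu=1$}. It then suffices to show that
$1-\epsilon<\hat y<1+\epsilon$ with probability at least $1-\delta$, because
these inequalities give $1-\epsilon<\hat\mu<1+\epsilon$.

\subsection{Locating the root}

The polynomial $G$ need not be monotone, so an early crossing has to be ruled
out. To do this, replace each factor of $G$ by its chord over
$I=[0,1+\epsilon]$:
\begin{equation}
\label{EQN:chord}
\ell_i(y)=q(\lambda(yX_i-1))+\tfrac12\lambda^2\,y(1+\epsilon-y)\,X_i^2,
\qquad H(y)=\prod_{i=1}^n \ell_i(y).
\end{equation}

\begin{lemma}
\label{LEM:chord}
If $H(1-\epsilon)<T<G(1+\epsilon)$, then $\hat y$ exists and
$1-\epsilon<\hat y<1+\epsilon$.
\end{lemma}

\begin{proof}
The term added in~\eqref{EQN:chord} is nonnegative on $I$, so $H \geq G>0$
there. It also cancels the $y^2$ term, so each $\ell_i$ is affine and positive
on $I$. Hence $\ln H=\sum_i\ln\ell_i$ is concave, and
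$\{y\in I: H(y)\geq T\}$ is an interval. This interval contains $1+\epsilon$ but
not $1-\epsilon$, so it misses $[0,1-\epsilon]$. Thus $G\leq H<T$ on
$[0,1-\epsilon]$, while $G(1+\epsilon)>T$. By continuity, $G$ first equals $T$
strictly between $1-\epsilon$ and $1+\epsilon$.
\end{proof}

\subsection{The chance of failure}

\begin{lemma}
\label{LEM:markov}
Each of the events $G(1+\epsilon)\leq T$ and $H(1-\epsilon)\geq T$ has
probability at most $\delta/2$.
\end{lemma}

\begin{proof}
The variables $-\lambda((1+\epsilon)X_i-1)$ and $\lambda((1-\epsilon)X_i-1)$
both have mean $-\lambda\epsilon$. Their variances are at most
$\lambda^2(1+\epsilon)^2c^2$ and $\lambda^2(1-\epsilon)^2c^2$ respectively, and
$\mean[X_i^2]\leq 1+c^2$. So~\eqref{EQN:q} gives
\[
\mean\left[\frac{1}{q(\lambda((1+\epsilon)X_i-1))}\right]
\leq \mean[q(-\lambda((1+\epsilon)X_i-1))]\leq A,
\qquad \mean[\ell_i(1-\epsilon)]\leq B .
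\]
By independence and Markov's inequality, applied to $1/G(1+\epsilon)$ and to
$H(1-\epsilon)$,
\[
\prob(G(1+\epsilon)\leq T)\leq TA^n=(AB)^{n/2}, \qquad
\prob(H(1-\epsilon)\geq T)\leq B^n/T=(AB)^{n/2}.
\]
Adding the definitions of $A$ and $B$ gives
$A+B=2-2\lambda\epsilon+\lambda^2v=2-\epsilon^2/v$. Therefore
\[
(AB)^{n/2}\leq\left(\frac{A+B}{2}\right)^n
\leq \exp\left(-\frac{n\epsilon^2}{2v}\right)\leq\frac{\delta}{2}. \qedhere
\]
\end{proof}

By the two lemmas, $\hat\mu$ is an $(\epsilon,\delta)$-randomized approximation.

\subsection{The number of samples}

It remains to check that $n\leq N$. Write $L=\ln(2/\delta)$. The definition of
$r$ gives
\begin{equation}
\label{EQN:L}
L\leq \ln(96\sqrt{\pi}/7)+r\ln(16/7)\leq 3.2+0.83r\leq 3.2(2r+1).
\end{equation}
So $2(1+c^2)\epsilon^{-1}L$ is at most the second term of $N$, and
$2c^2\epsilon^{-2}L$ is at most the first. Since $N$ is an integer, $n\leq N$.
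This proves Theorem~\ref{THM:main}, and Theorem~\ref{THM:huber} follows by
ignoring the surplus samples.

\section{Extensions}
\label{SEC:extensions}

The gap between $n$ and $N$ is enough to pay for either of the following
refinements.

\subsection{Approximate rootfinding}

The root need not be found exactly. Run the algorithm with
$\epsilon'=\epsilon(1-\epsilon/5)$ in place of $\epsilon$. Since
$(\epsilon')^2\geq\epsilon^2(1-\epsilon)$ and $\epsilon'\geq 4\epsilon/5$,
inequality~\eqref{EQN:L} shows that this still takes at most $N$ samples. It is
now enough to compute $\hat\mu$ to relative accuracy $\epsilon^2/10$, because
$\epsilon'+(1+\epsilon')\epsilon^2/10\leq\epsilon$. The polynomial $G-T$ has
degree at most $2n$, and Sturm's theorem counts its real roots in any interval.
Bisection on this count reaches the required accuracy in finitely many
arithmetic operations and comparisons.

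\subsection{A mean of unknown sign}

Suppose only that $\mu\neq0$, and allow an error of $\epsilon|\mu|$. Then $N$
samples still suffice.

First let $r\geq1$. Take $\hat y$ to be a nonzero real solution of $G(y)=T$ with
least absolute value, so that we may again assume $\mu=1$. Draw the chords over
$[-1-\epsilon,1+\epsilon]$, which replaces $y(1+\epsilon-y)$
in~\eqref{EQN:chord} by $(1+\epsilon)^2-y^2$. The proof of
Lemma~\ref{LEM:chord} now gives $G<T$ on $[-1-\epsilon,1-\epsilon]$, and so the
same conclusion. The proof of Lemma~\ref{LEM:markov} goes through with
\[
v=(1+\epsilon)^2c^2+2\epsilon+\epsilon^2, \qquad B=A+2\lambda^2\epsilon,
\]
where $\lambda$, $A$, $T$ and $n=\lceil2v\epsilon^{-2}L\rceil$ are defined as
before in terms of these. Let $k=\lceil 8\epsilon^{-1}(1+c^2)\rceil\geq9$. Since
$(1+\epsilon)^2\leq(1-\epsilon)^{-1}+\epsilon$,
\[
\frac{2vL}{\epsilon^2}-\frac{2c^2L}{\epsilon^2(1-\epsilon)}
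\leq 2L\left(\frac{c^2+2}{\epsilon}+1\right)
\leq 2(3.2+0.83r)\left(\frac k4+\frac k9\right)\leq k(2r+1),
\]
and so $n\leq N$.

Now let $r=0$, so that $\delta>0.08$. From $\epsilon^2(1-\epsilon)\leq4/27$ we
get $N\geq(13.5\ln4+8)c^2\geq25c^2$. By Chebyshev's inequality, the average of
the $N$ samples has the sign of $\mu$ except with probability at most
$1/25<\delta/2$. Multiply the samples by this sign, run the algorithm of
Section~\ref{SEC:algorithm} on them with $\delta/2$ in place of $\delta$, and
multiply the output by the same sign. As $\ln(4/\delta)<4$, that run needs at
most $N$ samples. A failure requires either a wrong sign or a failure of the
algorithm on the correctly signed samples, so it has probability at most
$\delta$.

\end{document}
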